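# Non-Convex Sinkhorn Robust Hypothesis Testing over All Detectors: Small Integer Programs, Minimum Cuts, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic detectors that minimize the larger of the worst-case type-I and type-II errors over two Sinkhorn uncertainty sets, each built from $n$ training points. Wang, Gao and Xie restricted the detector to a random feature model, drew $m$ samples per training point, and obtained a program with $2nm$ binary variables and $2nm$ exponential cones. Accuracy $\delta$ can require $m$ exponential in $1/\delta$. We reduce the original problem, over all measurable detectors and with accuracy $\delta$, to mixed-integer linear programs with $O(n\log(1/\delta))$ binary variables. Their total size is polynomial in $n$ and $1/\delta$ and is independent of the dimension, the radii and the regularization. For any weighted sum of the two errors, the linear relaxation is exact and minimum cuts give a $\delta$-optimal detector in polynomial time. For the larger of the two errors, we obtain a factor-two approximation and, for quadratic cost in fixed dimension, an approximation scheme. Under standard complexity hypotheses, the number of binary variables is optimal up to a logarithmic factor, and the factor two is optimal for general costs.

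## I. Introduction

Hypothesis testing often has to be carried out when each hypothesis is known only through a few training samples. Robust testing surrounds each empirical distribution with an uncertainty set and judges a detector by its worst errors over these sets.

This approach goes back to Huber [2]. Later work used relative entropy balls [3], [4] and Wasserstein balls [5]. Sinkhorn uncertainty sets [6] were brought to testing by Wang and Xie [7], who replaced the sum of the two errors by a convex surrogate. They approximated the surrogate by importance sampling and left the consistency of that approximation open.

The closest work is that of Wang, Gao and Xie [1], who keep the non-convex error probabilities. Their main theorem [1, Theorem 1] is a mixed-integer exponential conic program (MIECP) for a sample average approximation (SAA) over a random feature class. Its link to the true risk is an asymptotic consistency result. We know of no later improvement of this formulation.

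Our contributions are as follows.

1. We give an exact reformulation, in $2n+3$ scalar variables, of the problem over all measurable detectors (Section II-B).
2. We replace the MIECP by mixed-integer linear programs (MILPs) with a finite-sample guarantee (Section III-A). The table below compares the two.
3. We solve the weighted-sum problem to any accuracy in polynomial time. For the objective of [1] we obtain a factor two in general and an approximation scheme in fixed dimension (Section III-B).
4. We prove lower bounds on the number of binary variables and on the approximation factor (Section IV).

| | [1, Theorem 1] | Theorem 1 below |
|---|---|---|
| Benchmark class | random feature model | all measurable detectors |
| Programs | one MIECP | $O(\delta^{-2})$ MILPs |
| Binary variables per program | $2nm$ | at most $2n\log_2(64/\delta)$ |
| Exponential cones | $2nm$ | none |
| Samples per program for accuracy $\delta$ | can require $m>\frac14e^{\bar\rho/(\varepsilon\delta)}$ | $\widetilde O(n^3\delta^{-5})$ |

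Here $\bar\rho$ is the effective radius and $\varepsilon$ is the regularization parameter.

Several ideas come from elsewhere. Bungert et al. [8] study risks that are concave functions of local misclassification probabilities, and establish submodularity properties, exact relaxations and the existence of deterministic minimizers. With the dual multipliers fixed, our weighted-sum objective is such a risk. For bounded perturbations, optimal adversarial risk reduces to bipartite matching [9]. We also use the certainty-equivalent form of entropic risk [10], the union sampling idea of Karp, Luby and Madras [11], logarithmic encodings [12], cut representations [13], [14], and shifted grids [15]. The main new step is a single sampling distribution, built from pairwise kernel overlaps, that resolves the relevant rare events for all candidate detectors at once. Proofs are in the Appendix.

*Notations.* We write $[N]=\{1,\dots,N\}$ and $(x)_+=\max\{x,0\}$. The standard normal upper tail is $\bar\Phi$, and $z^{(1)}$ is the first coordinate of $z$. The symbol $\widetilde O$ hides logarithmic factors. The index $k$ ranges over $\{1,2\}$, and all sets are Borel.

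## II. Problem Setup

Let $\Omega\subseteq\mathbb R^d$ and $\widehat{\mathbb P}_k=\sum_{i\in[n]}\omega_i^k\delta_{x_i^k}$, with positive weights summing to one. The setting of [1] has $\omega_i^k=1/n$. Points may be repeated, which covers unequal sample sizes. The cost $c$ is measurable, finite and nonnegative, and we assume
$$Z_i^k:=\int_\Omega e^{-c(x_i^k,z)/\varepsilon_k}\,dz\in(0,\infty).$$
The uncertainty set $\mathcal P_k$ consists of the distributions $\mathbb P$ with
$$\inf_{\gamma}\ \mathbb E_\gamma\Big[c(x,z)+\varepsilon_k\log\frac{d\gamma(x,z)}{d\widehat{\mathbb P}_k(x)\,dz}\Big]\le\rho_k,$$
where $\gamma$ ranges over couplings of $\widehat{\mathbb P}_k$ and $\mathbb P$.

We identify a detector $T$ with the set $E=\{T<0\}$ on which it accepts $H_2$. Its error sets are $E^1=E$ and $E^2=\Omega\setminus E$. The problem posed in [1] is
$$v^*=\inf_{E\subseteq\Omega}\ \max_k R_k(E),\qquad R_k(E)=\sup_{\mathbb P\in\mathcal P_k}\mathbb P(E^k).\tag{1}$$
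We face three difficulties: (i) the decision is an arbitrary set, (ii) the objective is non-convex, and (iii) events of exponentially small nominal probability can determine the risk.

### A. Preliminaries on Sinkhorn DRO

Let $\mathbb Q_i^k$ have density $q_i^k(z)=e^{-c(x_i^k,z)/\varepsilon_k}/Z_i^k$, and put
$$\bar\rho_k=\rho_k+\varepsilon_k\sum_i\omega_i^k\log Z_i^k,\qquad r_k=\bar\rho_k/\varepsilon_k .$$
As in [1], we regard $\bar\rho_k$ as the input, and we assume $\bar\rho_k>0$. Evaluating the coupling $\sum_i\omega_i^k\delta_{x_i^k}\otimes\mathbb P_i$ shows that
$$\sum_i\omega_i^k\,\mathrm{KL}(\mathbb P_i\|\mathbb Q_i^k)\le r_k\quad\Longrightarrow\quad\sum_i\omega_i^k\mathbb P_i\in\mathcal P_k.\tag{2}$$
We use the following known result, stated for indicator losses and with a rescaled multiplier.

**Proposition 1 (Strong Duality [6, Theorem 1], [1, Proposition 2]).** *Let $g_\lambda(p)=\lambda\log\big(1+(e^{1/\lambda}-1)p\big)$. Then*
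$$R_k(E)=\inf_{\lambda_k>0}\{\lambda_kr_k+G_k(E)\},\qquad G_k(E)=\sum_i\omega_i^k\,g_{\lambda_k}\big(\mathbb Q_i^k(E^k)\big)\in[0,1].\tag{3}$$

The dependence of $G_k$ on $\lambda_k$ is suppressed in the notation.

**Remark 1 (Deterministic and Randomized Tests).** The convex theory of randomized tests does not solve (1). Suppose $n=1$, $\mathbb Q_1^1=\mathbb Q_1^2$ and $r_1=r_2\ge\log2$. One error set has nominal probability at least $1/2$, and (2) allows conditioning on it. Hence $v^*=1$, whereas a fair coin has risk $1/2$.

### B. Kernel Detectors

For $\lambda>0$ and $a\in[0,1]$, define
$$h_\lambda(a)=a-\lambda(1-e^{-a/\lambda})\ge0,\qquad w_\lambda(a)=\lambda e^{-a/\lambda}(e^{1/\lambda}-1)>0.$$
The lines $p\mapsto h_\lambda(a)+w_\lambda(a)p$ are the tangents of $g_\lambda$. Given $\lambda=(\lambda_1,\lambda_2)$ and a *profile* $a=(a_i^k)\in[0,1]^{2n}$, set
$$A_k=\sum_i\omega_i^kh_{\lambda_k}(a_i^k),\qquad U_k(z)=\sum_i\omega_i^kw_{\lambda_k}(a_i^k)q_i^k(z),\qquad I_k(E)=\int_{E^k}U_k\,dz.$$
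A *kernel detector* is a set
$$E(\kappa,\beta)=\{U_2>\kappa U_1\}\cup\{U_2=\kappa U_1,\ z^{(1)}\ge\beta\},\qquad\kappa\in[0,\infty],\ \beta\in[-\infty,\infty].\tag{4}$$
It compares two reweighted kernel density estimates and uses one coordinate to break ties.

**Proposition 2 (Exact Finite-Dimensional Reformulation).** *Restricting (1) to kernel detectors does not change its value. Moreover,*
$$v^*=\inf_{\substack{\lambda\in(0,\infty)^2\\ a\in[0,1]^{2n}}}\ \max_{\tau\in[0,1]}\Big\{\tau(\lambda_1r_1+A_1)+(1-\tau)(\lambda_2r_2+A_2)+\int\min\{\tau U_1,(1-\tau)U_2\}\,dz\Big\}.$$

Thus neither random features nor the RKHS assumption of [1] is needed.

## III. Optimization Methodology

We first construct the MILPs and then identify the cases that can be solved in polynomial time.

### A. A Mixed-Integer Linear Formulation

The SAA of [1] replaces each $\mathbb Q_i^k$ in (3) by the empirical distribution of $m$ draws from it. This can require exponentially many draws. Related lower bounds for $\phi$-divergence models appear in [16].

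**Proposition 3 (Cost of Direct Sampling).** *Let $\delta\in(0,1)$ and $r\ge\delta$. There is an instance with quadratic cost, $n=d=1$, $r_1=r_2=r$ and $v^*\ge\delta$ with the following property. If $m\le\frac14e^{r/\delta}$, then with probability at least $1/2$ the SAA has value zero over any detector class containing $T(z)=z$.*

We sample instead where kernels of opposite classes overlap. Fix an accuracy $\delta\in(0,1)$ and a failure probability $\alpha\in(0,1)$. Let $L$ be the smallest power of two with $L\ge32/\delta$, and put
$$M=\Big\lceil3n^2L^5\log\frac{12L^{2n+4}}{\alpha}\Big\rceil,\qquad\Lambda=\Big\{\Big(\frac{\ell_1}{Lr_1},\frac{\ell_2}{Lr_2}\Big):\ell_1,\ell_2\in[L]\Big\}.$$

Fix $\lambda\in\Lambda$. For $\ell\in[L]$ write $h_\ell^k=h_{\lambda_k}(\ell/L)$ and $w_\ell^k=w_{\lambda_k}(\ell/L)$, and set $w_{L+1}^k=0$. Let $\mu$ be the uniform mixture of the $n^2L^2$ probability densities proportional to
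$$\min\{\omega_i^1w_\ell^1q_i^1,\ \omega_j^2w_{\ell'}^2q_j^2\},\qquad i,j\in[n],\quad\ell,\ell'\in[L].\tag{5}$$
Draw $z_1,\dots,z_M$ independently from $\mu$, and let $\pi_{is}^k=q_i^k(z_s)/(M\mu(z_s))$.

In the program below, $u$ selects a profile, $y$ labels the samples, and $e$ linearizes their products. Define the linear functions
$$\widehat G_k=\sum_{i\in[n]}\omega_i^k\sum_{\ell\in[L]}\Big[h_\ell^ku_{i\ell}^k+(w_\ell^k-w_{\ell+1}^k)\sum_{s\in[M]}\pi_{is}^ke_{i\ell s}^k\Big],$$
and let $\widehat F_k=\lambda_kr_k+\widehat G_k$. With $\operatorname{bin}(\cdot)\in\{0,1\}^{\log_2L}$ denoting binary expansion, the program is
$$\begin{aligned}
\text{Minimize}\quad&\vartheta\\
\text{s.t.}\quad&\widehat F_k\le\vartheta,\qquad y_s^1+y_s^2=1,\qquad\sum_\ell u_{i\ell}^k=1,\\
&e_{i\ell s}^k\ge y_s^k-\sum_{\ell'>\ell}u_{i\ell'}^k,\qquad u,y,e\ge0,\\
&\sum_\ell u_{i\ell}^k\operatorname{bin}(\ell-1)\in\{0,1\}^{\log_2L},
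\end{aligned}\tag{6}$$
where the constraints hold for all $k,i,\ell,s$.

**Theorem 1 (MILP Reformulation of (1)).** *Each of the $L^2$ programs (6) has at most $2n\log_2(64/\delta)$ binary variables and $O(nLM)$ continuous variables and linear constraints. With probability at least $1-\alpha$, both of the following hold.*

*(i) For every $E\subseteq\Omega$, one of the programs has a feasible point with $\widehat F_k\le R_k(E)+\delta/2$ for $k=1,2$.*

*(ii) Every feasible point of every program yields, by sorting the samples, a kernel detector $\widehat E$ with $R_k(\widehat E)\le\widehat F_k+\delta/2$ for $k=1,2$.*

*Consequently, the smallest optimal value $\widehat v$ and its detector $\widehat E$ satisfy*
$$|\widehat v-v^*|\le\delta/2,\qquad\max_kR_k(\widehat E)\le v^*+\delta.$$

**Remark 2 (Comparison with the MIECP).** The true risk of $\widehat E$ exceeds that of any detector from [1] by at most $\delta$, whatever feature map and sample size are used there. The binary variables in (6) belong to training points, so drawing more samples adds none. Parts (i) and (ii) also describe the whole trade-off between the two errors. As printed, the big-$M$ rows of [1, Theorem 1] allow every binary variable to be zero. Our comparisons refer to the SAA that those rows are meant to encode.

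### B. Exact Convex Relaxation and Approximation Schemes

Theorem 1 holds for every cost allowed in Section II. Running times require access to the kernels. We count real arithmetic operations, including evaluations of $\exp$, $\log$, $\bar\Phi$ and $\bar\Phi^{-1}$, and uniform random draws.

**Assumption 1 (Pairwise Access).** In polynomial time one can evaluate each $q_i^k$ and, for any $u,v>0$, compute the integral of $\min\{uq_i^1,vq_j^2\}$ and sample from its normalization.

The assumption holds in the *Gaussian case*, by which we mean $\Omega=\mathbb R^d$, $c(x,z)=\frac12\|x-z\|_2^2$ and $\varepsilon_1=\varepsilon_2$. The minimum then consists of two Gaussians truncated to complementary half-spaces, or of one Gaussian if the centers coincide. Each task takes $O(d)$ operations. The assumption also holds for costs that are piecewise constant on a given list of intervals.

**Theorem 2 (Exact Relaxation for Weighted Errors).** *Let $\tau\in[0,1]$. The minimum of $\tau\widehat F_1+(1-\tau)\widehat F_2$ over the feasible set of (6) is unchanged when integrality is dropped. A minimizer is found by one minimum cut on $O(M+nL)$ nodes.*

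*Hence, under Assumption 1, one can compute in time polynomial in $n,d,1/\delta$ and $\log(1/\alpha)$ a kernel detector $\widehat E$ such that, with probability at least $1-\alpha$,*
$$\tau R_1(\widehat E)+(1-\tau)R_2(\widehat E)\le\inf_{E\subseteq\Omega}\{\tau R_1(E)+(1-\tau)R_2(E)\}+\delta.$$
*For $\tau=1/2$, this gives $R_1(\widehat E)+R_2(\widehat E)\le2v^*+2\delta$.*

The case $\tau=1/2$ is the non-convex objective that [7] replaces by a surrogate. A factor two for (1) would also follow by thresholding an optimal randomized test at $1/2$, if one were available. Theorem 2 attains it with a polynomial-time algorithm and loses no factor on the weighted sum.

In fixed dimension, the factor two disappears for (1) as well.

**Theorem 3 (Approximation Scheme in Fixed Dimension).** *Consider the Gaussian case with $r_1=r_2$, and let $\delta\le1/2$. With probability at least $1-\alpha$, a detector with $\max_kR_k\le v^*+\delta$ can be computed in time*
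$$2^{(d/\delta)^{O(d)}}\operatorname{poly}\big(n,\log(1/\alpha)\big),$$
*uniformly in the data, the radius and the regularization parameter.*

## IV. Computational Limits of Robust Testing

We now show that, for the objective (1), the integer variables are needed in general. We use the Exponential Time Hypothesis (ETH) [17] and the Small Set Expansion Hypothesis (SSEH) [18].

**Theorem 4 (Lower Bounds).** *The following hold with uniform weights, $\varepsilon_1=\varepsilon_2=1$ and $r_1=r_2$.*

*(i) In the Gaussian case with $d\le n^2$, computing $v^*$ to additive error $n^{-10}$ is NP-hard. Under ETH, it cannot be done in time $2^{o(n)}$.*

*(ii) Under SSEH, for every fixed $\delta\in(0,1/10)$, it is NP-hard to distinguish $v^*\le\frac12+3\delta$ from $v^*\ge1-\delta$ for piecewise constant costs on an interval.*

Consider any reformulation at accuracy $n^{-10}$ that can be built in polynomial time and solved in polynomial time once its binary variables are fixed. By (i) and enumeration, it cannot have $o(n)$ binary variables unless ETH fails (randomized ETH, if the construction is random). Theorem 1 uses $O(n\log n)$. Part (ii) shows that the factor two is optimal for estimating $v^*$ under Assumption 1.

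## V. Concluding Remarks

The complexity of deterministic Sinkhorn robust testing depends on how the two errors are combined. Weighted sums reduce to minimum cuts, while the maximum is NP-hard and needs a nearly linear number of binary variables.

Three questions remain. First, our sample size is a large polynomial and we have not tested the method numerically, so a sparser sampler would be useful. Second, we do not know whether the factor two can be improved in the Gaussian case in high dimension. Third, a logarithmic gap remains in the number of binary variables.

## Appendix: Proofs of Technical Results

Throughout, $\eta=1/L\le\delta/32$. A *grid profile* has all its entries in $\{\eta,2\eta,\dots,1\}$.

**Lemma 1.** *Let $E\subseteq\Omega$.*

*(a) For every $\lambda$, we have $G_k(E)=\min_a\{A_k+I_k(E)\}$.*

*(b) For every $\lambda$, some grid profile satisfies $A_k+I_k(E)\le\min\{1,G_k(E)+\eta\}$ for both $k$.*

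*(c) Some $\lambda\in\Lambda$ satisfies $\lambda_kr_k+G_k(E)\le R_k(E)+\eta$ for both $k$.*

*Proof.* With $g=g_\lambda(p)\in[0,1]$, substitution gives
$$h_\lambda(a)+w_\lambda(a)p=a+\lambda\big(e^{(g-a)/\lambda}-1\big).$$
This is at least $g$, with equality at $a=g$, which proves (a). It is at most $a$ when $a\ge g$, so rounding $g$ up to the grid proves (b).

For (c), note that $g_\lambda(p)$ is the logarithm of the $L^{1/\lambda}$ mean of $e^X$, where $X$ is Bernoulli$(p)$. It is therefore nonincreasing in $\lambda$. If $\lambda_kr_k\le1$, rounding $\lambda_kr_k$ up to the grid increases the objective of (3) by at most $\eta$. If $\lambda_kr_k>1$, that objective exceeds $1$, while the smallest grid point gives at most $1+\eta$. ∎

We use two facts about the sets (4), for fixed $\lambda$ and $a$.

First, they form a chain under inclusion from $\emptyset$ to $\Omega$, along which every finite measure with a density takes all intermediate values. Indeed, hyperplanes are null, so varying $\beta$ fills each jump in $\kappa$ continuously.

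Second, $E(\kappa,\beta)$ minimizes $\tau I_1+(1-\tau)I_2$ for $\tau=\kappa/(1+\kappa)$, because it minimizes the integrand pointwise.

Together these give the Neyman–Pearson property: for every $E$, some $E'$ in the chain has $I_1(E')=I_1(E)$ and $I_2(E')\le I_2(E)$.

**Proof of Proposition 2.** Put $C_k=\lambda_kr_k+A_k$. The two hypotheses use separate variables, so (3) and Lemma 1(a) give
$$v^*=\inf_{\lambda,a}\ \inf_E\ \max_k\{C_k+I_k(E)\}.$$
The inner infimum is at least the maximum over $\tau$ in the statement.

Along the chain, $C_1+I_1-C_2-I_2$ equals a constant plus $\int_E(U_1+U_2)$. If it vanishes at some $E(\kappa,\beta)$, that set and $\tau=\kappa/(1+\kappa)$ give equality. Otherwise it is always positive or always negative. Equality is then given by $(E,\tau)=(\emptyset,1)$ or $(\Omega,0)$, respectively. In every case a kernel detector attains the inner infimum, and its errors satisfy $R_k\le C_k+I_k$. ∎

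**Proof of Proposition 3.** Take $\varepsilon_k=1$, $x_1^1=x$ and $x_1^2=-x$, where $\bar\Phi(x)=p:=e^{-r/\delta}$. The two nominal errors of any detector sum to at least $\int\min\{q_1^1,q_1^2\}=2p$. Hence one of them, say $p'$, is at least $p$. If $p'<\delta$, reweighting that error set to mass $\delta$ costs relative entropy at most $\delta\log(1/p')\le r$. By (2), $v^*\ge\delta$.

With probability at least $1-2mp\ge1/2$, the detector $T(z)=z$ classifies all $2m$ draws correctly. Its sample objective is then $\inf_{\lambda>0}\lambda r=0$. ∎

We next prepare the proof of Theorem 1. Fix any $\lambda\in(0,\infty)^2$ and construct (5) and (6) for it. For a grid profile, define
$$V=\int\min\{U_1,U_2\}\,dz,\qquad\Sigma(E)=I_1(E)+I_2(E)\ge V,\qquad\widehat I_k(y)=\sum_s\frac{y_s^kU_k(z_s)}{M\mu(z_s)}.$$
Write $\widehat I_k(E)$ when $y_s^k=\mathbf 1_{E^k}(z_s)$. Let $\mathcal C$ be the part of the chain (4) with $\eta\le\kappa\le L$.

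**Lemma 2.** *With probability at least $1-\alpha/L^2$, every grid profile, every $E\in\mathcal C$ and both $k$ satisfy*
$$|\widehat I_k(E)-I_k(E)|\le4\eta\,\Sigma(E).$$

*Proof.* Fix a grid profile. For nonnegative numbers,
$$\min\Big\{\sum_if_i,\sum_jf_j'\Big\}\le\sum_{i,j}\min\{f_i,f_j'\}.$$
Apply this to the summands of $U_1$ and $U_2$. Each term on the right is one of the functions (5), and its integral is at most $V$. Therefore
$$\min\{U_1,U_2\}\le n^2L^2V\mu.\tag{7}$$
For $E\in\mathcal C$ we have $U_k\mathbf 1_{E^k}\le L\min\{U_1,U_2\}$. Thus $I_k(E)\le LV$, and $\widehat I_k(E)$ is an average of $M$ independent variables in $[0,BV]$ with mean $I_k(E)$, where $B=n^2L^3$. Their variance is at most $BVI_k(E)$. Bernstein's inequality gives
$$\Pr\big\{|\widehat I_k(E)-I_k(E)|>\eta(I_k(E)+V)\big\}\le2e^{-M\eta^2/(3B)}=2e^{-M/(3n^2L^5)}.$$

Along $\mathcal C$, the difference $I_1-I_2$ is nondecreasing, takes all intermediate values, and stays in $[-LV,LV]$. Choose at most $2L^2+1$ sets of $\mathcal C$, including both ends, such that this difference grows by at most $\eta V$ between consecutive sets. Each of $I_1$ and $I_2$ then changes by at most $\eta V$ between consecutive sets.

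Take a union bound over the chosen sets, both $k$, and the $L^{2n}$ grid profiles. The failure probability is at most $12L^{2n+2}e^{-M/(3n^2L^5)}\le\alpha/L^2$.

Any $E\in\mathcal C$ lies between two consecutive chosen sets, and $\widehat I_k$ is monotone along the chain. Hence
$$|\widehat I_k(E)-I_k(E)|\le\eta V+\eta\big(I_k(E)+\eta V+V\big)\le4\eta\,\Sigma(E).\qquad∎$$

The vectors $\operatorname{bin}(\ell-1)$ are distinct vertices of a cube. The last constraint of (6) therefore says exactly that each $u_i^k$ is a unit vector, say at position $\ell_i^k$. This defines a grid profile $a_i^k=\ell_i^k/L$. The smallest feasible $e_{i\ell s}^k$ is $y_s^k\mathbf 1\{\ell\ge\ell_i^k\}$. Since $w_\ell^k$ decreases in $\ell$, telescoping gives
$$\widehat G_k\ge A_k+\widehat I_k(y),\quad\text{with equality for the smallest feasible }e.\tag{8}$$

For a given profile, sort the samples in decreasing lexicographic order of the key $(U_2/U_1,\,z^{(1)})$. The keys are almost surely distinct. Call a feasible $(u,y,e)$ *sorted* if $y^1$ is the indicator of an initial segment and $e$ is smallest. There are at most $L^{2n}(M+1)$ sorted points.

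**Lemma 3.** *On the event of Lemma 2, the following hold.*

*(a) For every $E$, some sorted point has $\widehat G_k\le G_k(E)+10\eta$ for both $k$.*

*(b) Every feasible point yields a kernel detector $\widehat E$ with $G_k(\widehat E)\le\widehat G_k+16\eta$ for both $k$.*

*Proof.* To *clip* a possibly fractional labeling, set $y^1=1$ where $U_2>LU_1$, and $y^1=0$ where $U_2<\eta U_1$. The first change increases $I_1$ by at most $\eta$ times the amount by which it decreases $I_2$. The second change is symmetric. So if $I_1,I_2\le1$, clipping increases each by at most $\eta$ and does not increase their sum. The same holds for $\widehat I_1,\widehat I_2$.

(a) Take the profile of Lemma 1(b). Since $A_k\ge0$, we have $I_k(E)\le1$. Apply the Neyman–Pearson property and then clip. The result is a set $E'\in\mathcal C$ with $I_k(E')\le I_k(E)+\eta$ and $\Sigma(E')\le2$. It labels an initial segment of the samples. By (8) and Lemma 2, the corresponding sorted point has
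$$\widehat G_k\le A_k+I_k(E')+8\eta\le G_k(E)+10\eta.$$

(b) If $\widehat G_1>1$, return $\Omega$, for which $(G_1,G_2)=(1,0)$. If $\widehat G_2>1$, return $\emptyset$. Otherwise (8) gives $\widehat I_k(y)\le1$ for both $k$, and we modify $y$ in three steps.

1. Fill $y^1$ greedily in sorted order, keeping $\widehat I_1$ fixed. By the fractional knapsack rule, $\widehat I_2$ does not increase. At most one label is now fractional.
2. Clip.
3. If a fractional label $s$ remains, set $y_s^k=1$ for the $k$ with the smaller $U_k(z_s)$. The sum $\widehat I_1+\widehat I_2$ does not increase. By (7), neither term increases by more than $n^2L^2V/M\le\eta V$.

The result is an initial segment that contains all samples with ratio above $L$ and none with ratio below $\eta$. If its last sample has ratio at most $L$, let $(\kappa,\beta)$ be that sample's key. Otherwise, or if the segment is empty, let $(\kappa,\beta)=(L,\infty)$. The set $\widehat E=E(\kappa,\beta)$ belongs to $\mathcal C$ and realizes the labeling.

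Lemma 2 gives $\Sigma(\widehat E)\le2+8\eta\,\Sigma(\widehat E)$, so $V\le\Sigma(\widehat E)\le3$. By Lemma 1(a), Lemma 2 and (8),
$$G_k(\widehat E)\le A_k+\widehat I_k(\widehat E)+12\eta\le\widehat G_k+\eta+3\eta+12\eta.\qquad∎$$

**Proof of Theorem 1.** The size bounds follow from (6) and $L<64/\delta$. With probability at least $1-\alpha$, Lemma 3 applies to every $\lambda\in\Lambda$. Lemmas 1(c) and 3(a) give (i), since $11\eta\le\delta/2$. Equation (3) and Lemma 3(b) give (ii), since $16\eta\le\delta/2$. Finally, (i) gives $\widehat v\le v^*+\delta/2$, and (ii) gives $v^*\le\max_kR_k(\widehat E)\le\widehat v+\delta/2$. ∎

**Proof of Theorem 2.** Put $b_{i\ell}^k=\sum_{\ell'>\ell}u_{i\ell'}^k$. Without integrality, the constraints on $u$ become
$$1=b_{i0}^k\ge b_{i1}^k\ge\dots\ge b_{iL}^k=0.$$
After minimizing over $e$, the objective is an affine function of $b$ plus a nonnegative combination of the terms $(y_s^k-b_{i\ell}^k)_+$.

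Use the variables $y_s^1$, $b_{i\ell}^1$ and $\bar b_{i\ell}^2=1-b_{i\ell}^2$, which lie in $[0,1]$. The nonlinear terms become $(y_s^1-b_{i\ell}^1)_+$ and $(\bar b_{i\ell}^2-y_s^1)_+$.

Replace every variable $x$ by $\mathbf 1\{x>t\}$, with a single uniform $t\in(0,1)$. This preserves the order constraints. It also preserves the expectation of each $x$ and of each $(x-x')_+$. Hence some integral point is at least as good as any given fractional point.

On integral points the objective is a cut function up to a constant. A term $(x-x')_+$ is an arc from $x$ to $x'$, a linear term is an arc from the source or to the sink, and an order constraint is an arc of infinite capacity.

Solve these $L^2$ cut problems by a strongly polynomial algorithm, and apply Theorem 1(ii) to the best solution. Theorem 1(i) gives the error bound. The last claim follows from $\inf_E\frac12(R_1+R_2)\le v^*$. ∎

**Proof of Theorem 3.** Scale the space so that $\varepsilon_k=1$, and write $r=r_k$. We take $1/\delta$ to be an integer and obtain error $6\delta$, which suffices after rescaling $\delta$. Carry out the following steps for each $\lambda\in\Lambda$. Note that $1/(Lr)\le\lambda_k\le1/r$.

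*Step 1: round the data.* Let $\mathbb Q_x=\mathcal N(x,\mathbf I)$. For a set $S$, let $d\mathbb P_t\propto e^{t\mathbf 1_S}d\mathbb Q_x$, and write $\mathbb P=\mathbb P_{1/\lambda_k}$. Differentiation gives
$$\nabla_x\,g_{\lambda_k}(\mathbb Q_x(S))=\lambda_k\,\mathbb E_{\mathbb P}[z-x].$$
The Donsker–Varadhan inequality for linear functions gives $\|\mathbb E_{\mathbb P}[z-x]\|_2^2\le2\,\mathrm{KL}(\mathbb P\|\mathbb Q_x)$. This relative entropy is at most $1/\lambda_k$, because $d\mathbb P/d\mathbb Q_x\le e^{1/\lambda_k}$. It also equals $\int_0^{1/\lambda_k}t\operatorname{Var}_{\mathbb P_t}(\mathbf 1_S)\,dt\le1/(8\lambda_k^2)$. So the gradient has norm at most
$$\min\{\sqrt{2/r},\,1/2\}\le2/\sqrt{1+r}.$$
Round the training points to the lattice $\gamma\mathbb Z^d$, where $\gamma=\delta\sqrt{(1+r)/d}$. This changes every $G_k(E)$ by at most $\delta$.

*Step 2: split into cubes.* Put $D^2=2Lr+2\log(2d/\delta)$ and $J=2d/\delta$. Consider the $J$ partitions into cubes of side $2DJ$, shifted by $2Dj(1,\dots,1)$ for $0\le j<J$. A point is at distance less than $D$ from a cube boundary for at most $d$ shifts. Choose a shift for which such points have total weight at most $2d/J=\delta$, and discard them.

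The kernel of a retained point has mass at most $2de^{-D^2/2}=\delta e^{-Lr}$ outside its cube. Also, $g_{\lambda_k}$ is $e^{Lr}$-Lipschitz. Let $G_{k,B}$ be the contribution to $G_k$ of the retained, rounded points in cube $B$. For every $E$ and every family $(E_B)$, it follows that
$$\sum_BG_{k,B}(E)\le G_k(E)+\delta,\qquad G_k\Big(\bigcup_B(E_B\cap B)\Big)\le\sum_BG_{k,B}(E_B)+3\delta.\tag{9}$$

*Step 3: solve each cube.* At most $2n$ cubes are occupied. Each contains at most $N=(2DJ/\gamma+1)^d=(d/\delta)^{O(d)}$ distinct points. If a cube contains only one class, a constant detector makes both contributions zero.

In every other cube, merge coincident points of the same class, normalize the weights, and apply Lemma 3 with $\alpha/(2n)$ in place of $\alpha$. List all sorted points together with their detectors from Lemma 3(b). Multiply their values $\widehat G_k$ by the weight of class $k$ in the cube, and call the results $\widehat G_{k,B}$. This takes time $L^{O(N)}\operatorname{poly}(\log(2n/\alpha))$ per cube.

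*Step 4: combine.* Round each $\widehat G_{1,B}$ up to a multiple of $\delta/(2n)$. By dynamic programming over the cubes, choosing one list entry per cube, find the least $\sum_B\widehat G_{2,B}$ for every rounded first total up to $2$. Select the total and the $\lambda$ that minimize $\max_k\{\lambda_kr+\sum_B\widehat G_{k,B}\}$.

The entries supplied by Lemma 3(a) have rounded first total at most $1+10\eta+\delta\le2$, so they are among the candidates. By Lemma 1(c) and (9), the selected value is at most $v^*+11\eta+2\delta$. By Lemma 3(b), (9) and (3), the combined detector has risk at most $v^*+27\eta+5\delta\le v^*+6\delta$. ∎

**Proof of Theorem 4(i).** Minimum Bisection asks whether a graph on $[n]$, with $n$ even, has a set of $n/2$ vertices cutting at most $K$ edges. It is NP-hard [19]. Under ETH it has no $2^{o(n)}$ algorithm. Indeed, Max-Cut has none, by sparsification [17] and the standard linear-size reductions. Adding as many isolated vertices as there are vertices, and then complementing, reduces Max-Cut to Minimum Bisection. We may assume that $K\le n^2/4$ and that $n$ is large.

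*Construction.* Use one coordinate for each edge, and $n-\deg(i)$ private coordinates for each vertex $i$. Let $x_i$ equal $n$ on its incident edges and private coordinates, and zero elsewhere. Then $d\le n^2$. The squared distance $\|x_i-x_j\|_2^2$ is $2n^2(n-1)$ for adjacent vertices and $2n^3$ otherwise. Both hypotheses use the kernels $\mathbb Q_i=\mathcal N(x_i,\mathbf I)$, with densities $q_i$.

Let $H_{ij}=\{q_j\ge q_i\}$. Then $\mathbb Q_i(H_{ij})$ equals $b$ for adjacent vertices and $b'$ otherwise, where
$$b=\bar\Phi\big(\sqrt{n^2(n-1)/2}\big),\qquad b'=\bar\Phi\big(\sqrt{n^3/2}\big)\le be^{-n^2/4}.$$
The inequality holds because $e^{x^2/2}\bar\Phi(x)$ is decreasing.

For distinct $i,j,l$, put $v=x_j+x_l-2x_i$. The parallelogram law gives $\|v\|_2^2\le n^2(6n+2)$. On $H_{ij}\cap H_{il}$ we have $\langle z-x_i,v\rangle\ge2n^2(n-1)$. For $n\ge9$ this implies
$$\mathbb Q_i(H_{ij}\cap H_{il})\le b'.\tag{10}$$

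Put $\zeta=n^{-3}$, and choose a rational $t$ with
$$(K+\tfrac13)\,be^t\le\zeta\le(K+\tfrac23)\,be^t.$$
The admissible interval has length $\Omega(n^{-2})$, so such a $t$ is computable in polynomial time. Moreover $t=\Theta(n^3)$. Set $r_1=r_2=r=\zeta(t-1)/n$.

*Yes-instances.* Let $S$ be a bisection cutting at most $K$ edges, and take $E=\{\max_{j\in S}q_j>\max_{i\notin S}q_i\}$. For $i\notin S$ we have $E\subseteq\bigcup_{j\in S}H_{ij}$. Hence
$$\sum_{i\notin S}\mathbb Q_i(E)\le Kb+n^2b'\le(K+\tfrac16)b.$$
Use (3) with $\lambda_1=1/t$. Bound $g_{1/t}(p)$ by $1$ on $S$ and by $e^tp/t$ outside $S$. This gives
$$nR_1(E)\le\frac n2+\frac{\zeta(t-1)+e^t(K+\frac16)b}{t}\le\frac n2+\zeta-\frac{\zeta}{t(6K+2)}.$$
The same bound holds for $R_2$. Thus $v^*\le\frac12+\zeta/n-\Omega(n^{-9})$.

*No-instances.* We show that every $E$ has $n\max_kR_k(E)\ge n/2+\zeta$. Put $p_i=\mathbb Q_i(E)$. Choose $S$ with $p_i\ge1/2$ on $S$ and $p_i\le1/2$ outside $S$, and let
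$$\xi_1=\sum_{i\notin S}p_i,\qquad\xi_2=\sum_{i\in S}(1-p_i).$$
By symmetry, assume $\xi_1\ge\xi_2$. Note that $\sum_ip_i=|S|+\xi_1-\xi_2$.

Suppose $\xi_1>0$ and $0<\Delta<1/2$. For $i\notin S$, reweight $\mathbb Q_i$ to raise the mass of $E$ by $\Delta_i=\Delta p_i/\xi_1$. Since $\log(1-x)\le-x$ and $p_i\le1/2$, this costs relative entropy at most $(p_i+\Delta_i)\log(1+\Delta/\xi_1)-\Delta_i+2\Delta_i^2$. The total cost is at most
$$C(\xi_1,\Delta)=(\xi_1+\Delta)\log(1+\Delta/\xi_1)-\Delta+2\Delta^2,$$
which decreases in $\xi_1$. By (2),
$$C(\xi_1,\Delta)\le nr\quad\Longrightarrow\quad nR_1(E)\ge\sum_ip_i+\Delta.\tag{11}$$

**Case 1: $|S|>n/2$.** Here $nR_1(E)\ge\sum_ip_i\ge n/2+1$.

**Case 2: $|S|<n/2$.** If $\xi_1\le1/2$, then $nR_2(E)\ge n-\sum_ip_i\ge n/2+1/2$. Otherwise $C(\xi_1,2\zeta)\le16\zeta^2\le nr$, and (11) gives $n(R_1(E)+R_2(E))\ge n+2\zeta$.

**Case 3: $|S|=n/2$.** The sets $W_{ij}=\{\min(q_i,q_j)>q_l\text{ for all }l\ne i,j\}$ are disjoint for distinct unordered pairs. The set $W_{ij}$ contains $H_{ij}\setminus\bigcup_{l\ne i,j}H_{il}$, and also the same set with $i$ and $j$ exchanged. For an edge with $i\notin S$ and $j\in S$, (10) therefore gives
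$$\mathbb Q_i(E\cap W_{ij})+\mathbb Q_j(W_{ij}\setminus E)\ge\int_{W_{ij}}\min\{q_i,q_j\}\,dz\ge2(b-nb').$$
There are at least $K+1$ such edges. Summing over them and using $\xi_1\ge\xi_2$, we get
$$\xi_1\ge(K+\tfrac56)b\ge(1+\sigma)\zeta e^{-t},\qquad\sigma=\frac1{6K+4}\ge\frac1{2n^2}.$$
For large $n$, it follows that
$$C(\xi_1,\zeta)\le\zeta\big[t-1-\log(1+\sigma)+2\zeta+O(te^{-t})\big]\le\zeta(t-1)=nr.$$
Now (11) gives $nR_1(E)\ge n/2+\zeta$.

The values of yes-instances and no-instances are thus separated by $\Omega(n^{-9})$, so accuracy $n^{-10}$ decides Minimum Bisection. ∎

**Proof of Theorem 4(ii).** We use [20, Lemma 9]. Under SSEH, for each fixed $\delta>0$ and for bipartite graphs with $n$ vertices per side, it is NP-hard to distinguish the following cases:

- there is a biclique with $(\frac12-\delta)n$ vertices per side;
- there is no biclique with $\delta n$ vertices per side.

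Let $\Omega=[0,N)$ consist of unit cells, one for each vertex and one for each non-adjacent pair of vertices from opposite sides. Each vertex on side $k$ is a training point of class $k$, placed in its own cell. A vertex *owns* that cell and the cells of the pairs containing it.

Put $r=\lceil\log(2n+4)\rceil$ and $t=r/\delta$. The cost from a vertex is zero on the cells it owns and $\lceil t+\log N\rceil$ elsewhere. Every normalizing constant then lies in $[1,n+2]$, and each kernel has mass at most $e^{-t}$ outside the cells its vertex owns.

Suppose $S_1\times S_2$ is a biclique of the first kind. Let $E$ be the union of the cells owned by $S_2$. For $i\in S_k$, the set $E^k$ meets no cell owned by $i$. Hence $g_{1/t}(\mathbb Q_i^k(E^k))\le(\log2)/t\le\delta$. Taking $\lambda_k=1/t$ in (3) gives
$$R_k(E)\le\delta+(\tfrac12+\delta)+\delta.$$

Now suppose the second case holds, and take any $E$. Let $S_k=\{i:\mathbb Q_i^k(E^k)<1/(2n+4)\}$. If $i\in S_1$ and $j\in S_2$ were non-adjacent, their common cell would give $\mathbb Q_i^1(E^1)+\mathbb Q_j^2(E^2)\ge1/(n+2)$, a contradiction. Thus $S_1\times S_2$ is a biclique, and $|S_k|\le\delta n$ for some $k$.

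For each $i\notin S_k$, conditioning $\mathbb Q_i^k$ on $E^k$ costs relative entropy at most $\log(2n+4)\le r$. By (2), $R_k(E)\ge1-\delta$. ∎
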